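\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{defi*}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Sparse Representation Classification Beyond the Angle Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Shen, Chen, Dong and Priebe showed that the sparse representation classifier (SRC) via screening has vanishing error when the classes lie in independent subspaces. In this paper we remove that condition, characterize all distributions for which their classifier is consistent, and bound the error of SRC when the classes overlap. For arbitrary subspaces of dimension at most $d$, sparsity level $s$ and Bayes error $L^*$, the worst-case limiting excess error has order exactly $L^*/\sqrt{s-d}$ when $s>d$, and $\min\{\sqrt{L^*},L^*\sqrt d\}$ when $s=d$. It is zero when $s\to\infty$ and $s/n\to0$. These statements hold for the magnitude rule with any number of classes and for the angle rule with two, and we show that the angle rule can fail with three. For independent subspaces we also prove a distribution-free finite-sample bound, which is sharp up to the base of an exponential in $d$.
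\end{abstract}}

\maketitle

\section{Introduction}

Sparse representation classification (SRC) \cite{Wright} regresses a testing observation on a few training observations, and returns the class that contributes most to the fit. The original method selects these observations by $\ell1$ minimization. Shen, Chen, Dong and Priebe \cite{SCDP} replaced this step by correlation screening \cite{FanLv}, which is much faster. Their main result \cite[Theorem 2]{SCDP} is that the error tends to zero under a latent subspace mixture model satisfying the \emph{angle condition}, that is, when the class subspaces are linearly independent. The condition forces the Bayes error to be zero and cannot hold when the subspace dimensions sum to more than the feature size. The theorem gives no rate.

Most other theory for SRC and subspace clustering shows that only observations of the correct class are selected. This has been done for $\ell1$ minimization and matching pursuit \cite{EV,SC,YV,RVY} and for correlation thresholding \cite{HB}. Some of these results allow the subspaces to intersect. They require a separation between the classes, however, and their conclusion cannot hold once the class distributions overlap. Recent bounds on the residual margin also require separation \cite{Oik}. Wang \cite{Wang} allows a positive Bayes error, but treats the nearest subspace classifier under equal priors, uniform latent variables and a specific noise law.

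For nearest neighbor rules, overlapping classes are well understood. The limiting error is at most $2L^*$ with one neighbor \cite{CH}. For two classes and odd $k$ it is at most $(1+C/\sqrt k)L^*$ with $k$ neighbors \cite{Dev}, and it equals $L^*$ when $k\to\infty$ and $k/n\to0$ \cite{Stone}. Related bounds are known for simplicial interpolation \cite{BHM,LY}. All these rules vote with nonnegative weights. The regression coefficients of SRC have both signs and are unbounded, so a single wrong label can outvote all the others.

We prove the corresponding theory for SRC via screening, with no assumption on the relative position of the subspaces. If their dimensions are at most $d$ and $s$ observations are screened, the magnitude rule satisfies
\[
\limsup_{n\to\infty}L(g_n)-L^*\le C\cdot
\begin{cases}
L^*/\sqrt{s-d}, & s>d,\\
\min\{\sqrt{L^*},\,L^*\sqrt d\}, & s=d,
\end{cases}
\]
with an absolute constant $C$. Both cases are sharp for every $s\ge d\ge2$. For two classes and $s$ equal to the feature size, this rule is the classifier of \cite{SCDP}.

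Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} contains the results: a necessary and sufficient condition for consistency in Section~\ref{sec:iff}, the sharp bound above in Section~\ref{sec:sharp}, a separation between the two classification rules in Section~\ref{sec:rules}, a finite-sample form of the theorem of \cite{SCDP} in Section~\ref{sec:finite}, and an application to contamination in Section~\ref{sec:cont}. The proofs are collected in Section~\ref{sec:pf}.

\section{Preliminary}
\label{sec:pre}

\subsection*{Notations}
Let $(X,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$ be i.i.d.\ pairs in $(\R^m\setminus\{0\})\times[K]$. The error of a classifier is $L(g_n)=\PP(g_n(X)\ne Y)$. We write $\|\cdot\|$ for the Euclidean norm and $\theta(\cdot,\cdot)$ for the angle between vectors, with $\theta(x,0)=\pi/2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

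SRC normalizes every observation, and its output does not change when an observation is multiplied by $-1$. We therefore replace $X$ by $\pm X/\|X\|$ with an independent fair sign, and call the resulting law $\mu$. For this variable, put
\[
\eta_k(x)=\PP(Y=k\mid X=x),\qquad \lambda(x)=1-\max_k\eta_k(x),\qquad L^*=\E\lambda(X).
\]
Thus $L^*$ is the Bayes error given the line through $X$, which is all that SRC sees. It equals the ordinary Bayes error whenever length and sign carry no further information, in particular whenever $L^*=0$. For the classifiers below,
\begin{equation}
\label{eq:excess}
L(g_n)-L^*=\E\big[\max_k\eta_k(X)-\eta_{g_n(X)}(X)\big].
\end{equation}

\subsection*{Sparse Representation Classification by Screening}
Given a sparsity level $s$ and a testing observation $x$, the algorithm has three steps.
\begin{enumerate}
\item \textbf{Screening.} Let $\widehat{\mathcal X}$ consist of the $s$ training observations with the largest $|x_i^Tx|$, with ties broken by index.
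\item \textbf{Regression.} Compute $\hat\beta=\widehat{\mathcal X}^{+}x$ with the Moore--Penrose inverse. Let $v_k$ be the sum of $\hat\beta_ix_i$ over the screened observations of class $k$.
\item \textbf{Classification.} The \emph{magnitude rule} $g^{mag}_{n,s}$ minimizes $\|x-v_k\|$ over $k$, with ties broken by label. The \emph{angle rule} $g^{ang}_{n,s}$ minimizes $\theta(x,v_k)$, with ties broken by the magnitude rule.
\end{enumerate}
The classifier $g_n^{scr}$ of \cite[Algorithm 2]{SCDP} is the angle rule with $s=\min\{\lfloor n/\log n\rfloor,m\}$, so $s=m$ for large $n$.

For $K=2$ the two rules coincide; compare \cite[Theorem 1]{SCDP}. Indeed, $x-v_1-v_2$ is orthogonal to $v_1$ and $v_2$, so the magnitude rule picks the longer of $v_1,v_2$. The angle rule does the same. This is clear if one of them is zero, and otherwise it follows from
\[
\cos\theta(x,v_1)-\cos\theta(x,v_2)=(\|v_1\|-\|v_2\|)\,(1-\cos\theta(v_1,v_2)).
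\]

\section{Main Results}
\label{sec:main}

We use the model of \cite{SCDP} and a wider one. Both describe $X$ before normalization.

\begin{defi*}[Latent Subspace Mixture Model]
$X=W_YU$, where $U\in\R^d$ has a density and is independent of $Y$, and $W_1,\ldots,W_K$ are nonzero $m\times d$ matrices with $d\le m$. The angle condition holds if the subspaces $\spn(W_k)$ are independent, meaning that each meets the sum of the others only in $0$.
\end{defi*}

\begin{defi*}[Subspace Mixture of Dimension $d$]
The law of $X$ is a finite mixture of laws, each of which has a Lebesgue density on some linear subspace of dimension between $1$ and $d$. The law of $Y$ given $X$ is arbitrary.
\end{defi*}

The second model contains the first for every choice of the $W_k$. It also contains both contamination models of \cite{SCDP} and, with $d=m$, every distribution with a density on $\R^m$.

\subsection{Consistency without the Angle Condition}
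\label{sec:iff}

\begin{thm}
\label{thm:iff}
For every distribution of $(X,Y)$,
\[
\limsup_{n\to\infty}L(g_n^{scr})\le(m+1)L^*.
\]
Moreover, $L(g_n^{scr})\to L^*$ if and only if, for $\mu$-almost every $x$, the nonzero values among $\eta_1(x),\ldots,\eta_K(x)$ are all equal. In particular, $L(g_n^{scr})\to0$ if and only if $L^*=0$.
\end{thm}

\begin{cor}
\label{cor:distinct}
Under the latent subspace mixture model, $L(g_n^{scr})\to L^*=0$ whenever the subspaces $\spn(W_k)$ are pairwise distinct.
\end{cor}

This contains \cite[Theorem 2]{SCDP}. The subspaces may now be dependent, intersecting or nested. For example, the latent subspace simulation in \cite{SCDP} uses three distinct planes in $\R^5$. They cannot be independent, but Corollary~\ref{cor:distinct} applies to them.

Theorem~\ref{thm:iff} follows from a classical nearest neighbor argument that ignores the size of the regression coefficients. Its bound is useless once $L^*$ exceeds $1/m$, and the next result removes this defect.

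\subsection{Sharp Error Bound for Overlapping Classes}
\label{sec:sharp}

For integers $s\ge d\ge1$, define
\[
\psi_{s,d}(\ell)=
\begin{cases}
\ell/\sqrt{s-d}, & s>d,\\
\min\{\sqrt\ell,\,\ell\sqrt d\}, & s=d.
\end{cases}
\]

\begin{thm}
\label{thm:sharp}
There are absolute constants $c,C>0$ with the following properties.
\begin{itemize}
\item[(a)] For every subspace mixture of dimension $d$, every $K$ and every fixed $s\ge d$,
\[
\limsup_{n\to\infty}L(g^{mag}_{n,s})\le L^*+C\,\psi_{s,d}(L^*).
\]
\item[(b)] For all $s,m\ge d\ge2$ and $\ell\in(0,1/4]$, there is a two-class latent subspace mixture model with $L^*\le\ell$ and
\[
\liminf_{n\to\infty}L(g^{mag}_{n,s})\ge L^*+c\,\psi_{s,d}(\ell).
\]
\end{itemize}
For $K=2$, both statements hold for $g_n^{scr}$ with $s=m$.
\end{thm}

When $m\gg d$, the default level $s=m$ is therefore nearly Bayes optimal, however the classes overlap. When the data have a density on $\R^m$, as they do after adding Gaussian noise, the default falls in the case $s=d$. Then no bound of the form $CL^*$ holds uniformly in the dimension. Screening a single extra observation restores such a bound. The case $s=d$ is a local form of the peak in risk at the interpolation threshold \cite{BHMM}.

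\subsection{Separation Between Angle Rule and Magnitude Rule}
\label{sec:rules}

If the cap $s\le m$ is dropped, the excess error disappears.

\begin{thm}
\label{thm:bayes}
Let $s_n\to\infty$ and $s_n/n\to0$, for instance $s_n=\lfloor n/\log n\rfloor$. Then $L(g^{mag}_{n,s_n})\to L^*$ for every subspace mixture. The same holds for the angle rule when $K=2$.
\end{thm}

The angle rule was adopted in \cite{SCDP} as the easier route to consistency. With three or more overlapping classes it can be far worse than the magnitude rule.

\begin{thm}
\label{thm:angle}
Let $K\ge3$ and $\ell\in(0,1/2)$. Take $U$ standard Gaussian in $\R^2$, let all $W_k$ be the same isometry into $\R^m$, and let the priors be $1-\ell,\frac{\ell}{K-1},\ldots,\frac{\ell}{K-1}$. Then $L^*=\ell$, while
\[
\liminf_{m\to\infty}\ \liminf_{n\to\infty}L(g_n^{scr})>\ell .
\]
For fixed $\ell$, the left side tends to $1$ as $K\to\infty$.
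\end{thm}

So Theorem~\ref{thm:sharp}(a) is false for the angle rule for each $K\ge3$. We do not determine the exact worst-case order for that rule at a fixed $K\ge 3$.

\subsection{Finite-Sample Error under the Angle Condition}
\label{sec:finite}

The results so far are limits in $n$. Under the hypothesis of \cite{SCDP} there is also a bound for every $n$, including the case $m\gg n$.

\begin{thm}
\label{thm:finite}
Let $g_{n,s}$ be either rule.
\begin{itemize}
\item[(a)] Suppose $X\in V_Y$ almost surely, where $V_1,\ldots,V_K$ are independent subspaces of dimension at most $d$. Then for all $1\le s\le n$,
\[
L(g_{n,s})\le\frac{Kd\,5^d}{s}.
\]
\item[(b)] For all $K\ge2$, $d\ge3$, $m\ge Kd$ and $1\le s\le n/4$, some latent subspace mixture model satisfying the angle condition has
\[
L(g_{n,s})\ge\frac1{128}\min\Big\{1,\frac{Ke^{(d-2)/32}}{s}\Big\}.
\]
\end{itemize}
\end{thm}

Part (a) does not depend on $m$, the priors, the latent distribution, or the angles between the subspaces. For $m\ge n/\log n$ and fixed $K\ge2$, $d\ge3$, the worst-case error of $g_n^{scr}$ has order exactly $\log n/n$. For fixed $m\ge Kd$, part (b) shows that the convergence in \cite{SCDP} is not uniform over the model. The exponential factor is the price of screening, since the proof also shows that the error is at most $Kd/(n+1)$ when $s=n$.

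\subsection{Robustness against Contamination}
\label{sec:cont}

The random contamination theorem of \cite{SCDP} needs features that are never erased. Theorem~\ref{thm:iff} gives a guarantee without them.

\begin{cor}
\label{cor:cont}
Under the latent subspace mixture model with $m>d$, keep each feature independently with probability $\alpha>0$ and set it to zero otherwise, conditioned on keeping at least one. Suppose that no $W_k$ has a zero row, and that on every set of $d+1$ rows the matrices $W_k$ have pairwise distinct column spaces. Then
\[
\limsup_{n\to\infty}L(g_n^{scr})\le(m+1)\,\PP(\mathrm{Binomial}(m,\alpha)\le d).
\]
\end{cor}

The hypothesis holds for Lebesgue-almost all $W_1,\ldots,W_K$. For fixed $d$ and $\alpha$, the bound is exponentially small in $m$.

\section{Proofs}
\label{sec:pf}

\subsection*{Theorem~\ref{thm:iff} Proof}

We first describe the screened sample by a standard conditioning argument; see for example \cite{CD}. Give each observation an independent uniform key, and break screening ties by key. Sorting the sample by key shows that this is equivalent in distribution to breaking ties by index.

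Fix the testing point $x$, and choose the signs of the training points so that $x_i^Tx\ge0$. Let $R$ be the angle between $x$ and the first training point that is not screened. Given $R$ and the key of that point, the $s$ screened pairs, in random order, are i.i.d. Call their law $\nu$. When $R<\pi/2$, it is a mixture of the conditional laws of $(X,Y)$ given the open cap and given the closed cap of radius $R$ around $x$. A cap of measure zero receives no weight.

\begin{lem}
\label{lem:local}
Let $s/n\to0$. For $\mu$-almost every $x$, the following hold in probability.
\begin{itemize}
\item[(i)] $R\to0$, and the law of the label under $\nu$ tends to $\eta(x)$.
\item[(ii)] For a subspace mixture of dimension $d$, there is a subspace $V\ni x$ of dimension $p+1\le d$ such that the total variation distance between $\nu$ and the law of
\[
\Big(\frac{x+\tau u}{\sqrt{1+\tau^2\|u\|^2}},\ y\Big),\qquad \tau=\tan R,
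\]
tends to zero. Here $u$ is uniform on the unit ball of $V\cap x^\perp\cong\R^p$, and $y\sim\eta(x)$ is independent of $u$.
\end{itemize}
\end{lem}

\begin{proof}
We use the Lebesgue--Besicovitch differentiation theorem \cite[Chapter 2]{Mattila}. For a finite Borel measure $\sigma$ on $\R^m$ and $f\in L^1(\sigma)$, the $\sigma$-average of $|f-f(x)|$ over the ball $B(x,r)$ tends to zero as $r\to0$, for $\sigma$-almost every $x$. If a finite measure $\sigma'$ is singular to $\sigma$, then $\sigma'(B(x,r))/\sigma(B(x,r))\to0$ for $\sigma$-almost every $x$. The statements pass from closed to open balls by monotone limits.

For $x$ in the support of $\mu$, the law of large numbers gives $R\to0$. If $x$ is an atom, then $R=0$ with probability tending to one. Differentiating each $\eta_k$ gives (i).

For (ii), merge components that have the same subspace. Then $\mu=\sum_V\mu_V$, where $\mu_V$ has a density $f_V$ on the unit sphere of $V$. Two distinct subspaces meet in a proper subspace of at least one of them, so the $\mu_V$ are mutually singular. Hence, for $\mu_V$-almost every $x$, the other components have a vanishing share of small caps, $f_V(x)>0$, and $x$ is a Lebesgue point of every $f_V\eta_k$.

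It follows that $\nu$ approaches, in total variation, the product of $\eta(x)$ and the uniform law on the cap in $V$. If $p=0$, that cap is $\{x\}$. If $p\ge1$, then $x$ is not an atom, so $R>0$. The uniform law then has density proportional to $(1+\tau^2\|u\|^2)^{-(p+1)/2}$ in the coordinate $u$, and this tends uniformly to a constant.
\end{proof}

Now we prove Theorem~\ref{thm:iff}.

\begin{proof}
For large $n$ we have $s=m$. If $R<\pi/2$, the projection $\hat x=\sum_kv_k$ of $x$ on the screened span is nonzero, so $\sum_kx^Tv_k=\|\hat x\|^2>0$. Some $v_k$ then makes an acute angle with $x$, and the angle rule returns a label that occurs in the screened sample. By Lemma~\ref{lem:local}(i), the $m$ screened labels converge in law to independent draws from $\eta(x)$.

Let $e_n(x)$ be the expectation in \eqref{eq:excess} given $X=x$. The rule follows a unanimous sample, so
\[
\limsup_n e_n(x)\le1-(1-\lambda(x))^m\le m\lambda(x).
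\]
If the nonzero $\eta_k(x)$ are equal, then with probability tending to one every screened label is optimal, and $e_n(x)\to0$. If instead $0<\eta_k(x)<\max_l\eta_l(x)$ for some $k$, then
\[
\liminf_ne_n(x)\ge\eta_k(x)^m\big(\max_l\eta_l(x)-\eta_k(x)\big)>0.
\]
Since $0\le e_n\le1$, all claims follow from Fatou's lemma.
\end{proof}

\subsection*{Corollaries~\ref{cor:distinct} and~\ref{cor:cont} Proof}

\begin{proof}
List the subspaces of all components. A vector with a density on $V$ almost surely avoids every listed subspace that does not contain $V$. So the smallest listed subspace containing $X$ is almost surely that of its own component. In Corollary~\ref{cor:distinct} this subspace determines $Y$, and $L^*=0$.

In Corollary~\ref{cor:cont}, the component with class $k$ and kept set $T$ has subspace $\diag(\one_T)\spn(W_k)$. This subspace determines $T$, because $W_k$ has no zero row. It also determines $k$ when $|T|>d$. Conditioning on $T\neq\emptyset$ only lowers the probability that $|T|\le d$, so $L^*\le\PP(\mathrm{Binomial}(m,\alpha)\le d)$. In both cases, apply Theorem~\ref{thm:iff}.
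\end{proof}

\subsection*{Theorem~\ref{thm:sharp} Proof}

We reduce the theorem to the following \emph{limit experiment}. Fix $p\ge0$ and $s\ge p+1$, and put $q=s-p$. Let $u_1,\ldots,u_s$ be independent and uniform on the unit ball of $\R^p$. Independently, draw labels $y_1,\ldots,y_s$ i.i.d.\ from a probability vector $\eta$. Number the classes so that $\eta_1$ is largest, and put $\lambda=1-\eta_1$.

Let $A=[u_1,\ldots,u_s]$, and let $\Pi$ be the orthogonal projection of $\R^s$ onto $\ker A$. Almost surely $\Pi$ has rank $q$, and the all-ones vector $\one$ is not in the row space of $A$. Define
\[
D=\|\Pi\one\|,\qquad \beta=\frac{\Pi\one}{D^2},\qquad a_k=\sum_{y_i=k}\beta_i,\qquad t_k=\sum_{y_i=k}\beta_iu_i .
\]
The vector $\beta$ is the shortest solution of $A\beta=0$, $\one^T\beta=1$, and $\|\beta\|=1/D$. Its entries are the weights of local linear regression at the origin.

\begin{lem}
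\label{lem:limit}
Fix a subspace mixture of dimension $d$ and $s\ge d$. For $\mu$-almost every $x$, the screened sample can be coupled to the limit experiment, with $p$ from Lemma~\ref{lem:local} and $\eta=\eta(x)$, so that $\|x-v_k\|\to|1-a_k|$ in probability for all $k$. If $p\ge1$, then on $\{a_k>0\}$ also $\theta(x,v_k)/\tau\to\|t_k\|/a_k$ in probability.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:local}(ii), we may couple so that with probability tending to one the screened pairs are $(\kappa_i(x+\tau u_i),y_i)$, where $\kappa_i=(1+\tau^2\|u_i\|^2)^{-1/2}$. These points span $V$. So $\hat\beta$ is the shortest solution of
\[
\begin{bmatrix}\one^T\\ A\end{bmatrix}\diag(\kappa)\,\hat\beta=\begin{bmatrix}1\\0\end{bmatrix}.
\]
The matrix has full row rank and $\kappa\to\one$, so $\hat\beta\to\beta$. Both claims follow from
$v_k=(\sum_{y_i=k}\hat\beta_i\kappa_i)x+\tau\sum_{y_i=k}\hat\beta_i\kappa_iu_i$.
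\end{proof}

The limit experiment has a useful symmetry. Let $\varepsilon_1,\ldots,\varepsilon_s$ be independent fair signs, independent of everything else. The matrix $A\diag(\varepsilon)$ has the law of $A$, and its projection is $\diag(\varepsilon)\Pi\diag(\varepsilon)$. So, jointly with the labels, $D$ and $a=(a_k)$ can be represented in distribution by
\begin{equation}
\label{eq:signs}
Z_k=\sum_{y_i=k}\varepsilon_i\Pi e_i,\qquad Z=\sum_kZ_k,\qquad D=\|Z\|,\qquad a_k=\frac{Z_k^TZ}{\|Z\|^2},
\end{equation}
where $e_i$ are the coordinate vectors. In particular $D^2$ has the law of $\varepsilon^T\Pi\varepsilon$.

We use three published inequalities.
\begin{itemize}
\item \emph{Hanson--Wright} \cite{RV}: for a fixed square matrix $M$ and $t>0$,
\[
\PP(|\varepsilon^TM\varepsilon-\mathrm{tr}\,M|\ge t)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|_{op}\}\big).
\]
\item \emph{Ess\'een} \cite[Lemma 7.17]{TV}: for a random vector $S\in\R^j$ with $j\le3$, and $t>0$,
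\[
\PP(\|S\|\le t)\le Ct^j\int_{\|\xi\|\le1/t}|\E e^{\mathrm{i}\xi^TS}|\,d\xi.
\]
\item \emph{L\'evy} \cite[Proposition 2.3]{LT}: for independent symmetric random vectors $S_k$,
\[
\PP(\max_k\|S_k\|\ge t)\le2\,\PP\Big(\Big\|\sum_kS_k\Big\|\ge t\Big).
\]
\end{itemize}
Taking $M=\Pi$ in the first gives
\begin{equation}
\label{eq:HW}
\E D^2=q,\qquad \PP(D^2\le q/2)\le2e^{-cq}.
\end{equation}
This is too weak for small $q$, so we also need a small ball estimate. Its proof follows the Fourier method of Ess\'een and Hal\'asz, as presented in \cite[Chapter 7]{TV}.

\begin{lem}
\label{lem:ball}
Suppose $q\le p$.
\begin{itemize}
\item[(i)] Let $1\le j\le\min\{q,3\}$, and fix $T\subseteq[s]$ with $|T|\ge s/2$. With probability at least $1-Ce^{-cs}$ over $A$,
\[
\PP\Big(\Big\|\sum_{i\in T}\varepsilon_i\Pi e_i\Big\|\le t\ \Big|\ A\Big)\le C(t+s^{-1/2})^j\quad\text{for all }t\ge0.
\]
\item[(ii)] If $q=1$ and the unit vector $w$ spans $\ker A$, then $\E\sum_iw_i^4\le C/s$.
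\end{itemize}
\end{lem}

\begin{proof}
The first $p$ coordinates of a uniform point on the unit sphere of $\R^{p+2}$ are uniform on the unit ball. Let $r_i>0$ be independent of each other and of $A$, with $(p+2)r_i^2\sim\chi^2_{p+2}$. Then $\Gamma=\sqrt{p+2}\,A\diag(r)$ is a standard Gaussian matrix. Since $s\le2p$, the event $\mathcal E=\{1/2\le r_i\le2\text{ for all }i\}$ fails with probability at most $Ce^{-cs}$.

Let the $s\times j$ matrix $F$ be a uniformly chosen orthonormal frame in $\ker\Gamma$. By rotation invariance, $F\xi/\|\xi\|$ is uniform on the unit sphere of $\R^s$ for each fixed $\xi\ne0$. The columns of $\diag(r)F$ lie in $\ker A$.

For (ii), $w$ is proportional to $\diag(r)F$, so $|w_i|\le4|F_i|$ on $\mathcal E$. The claim follows from $\E\sum_iF_i^4=3/(s+2)$.

For (i), on $\mathcal E$ every $z\in\R^s$ satisfies
\[
\|F^T\diag(r)z\|=\|F^T\diag(r)\Pi z\|\le2\|\Pi z\|.
\]
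Take $z=\sum_{i\in T}\varepsilon_ie_i$, and apply Ess\'een's inequality to $F^T\diag(r)z$ given $(A,r,F)$. For $t\ge s^{-1/2}$, the probability in (i) is at most $Ct^jJ$, where
\[
J=\int_{\|\xi\|\le\sqrt s/2}\ \prod_{i\in T}\big|\cos\big(r_i(F\xi)_i\big)\big|\,d\xi .
\]

Call $\xi\neq 0$ \emph{regular} if at least $s/20$ indices $i\in T$ satisfy $\sqrt s\,|(F\xi)_i|/\|\xi\|\in[1/8,1]$. Write a uniform unit vector as $\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. We have $\PP(1/4\le|\zeta_i|\le1/2)>0.18$. So, except with probability $Ce^{-cs}$, at least $s/20$ indices of $T$ have $|\zeta_i|\in[1/4,1/2]$, and $\|\zeta\|/\sqrt s\in[1/2,2]$. Thus each fixed $\xi$ is regular except with probability $Ce^{-cs}$. By Fubini's theorem and Markov's inequality, the irregular $\xi$ in the domain of $J$ have volume at most $1$, except with probability $Cs^{3/2}e^{-cs}$.

For regular $\xi$ in that domain, on $\mathcal E$, at least $s/20$ of the arguments of the cosines have absolute value in $[\|\xi\|/(16\sqrt s),1]$. Since $\cos z\le e^{-z^2/2}$ on $[0,1]$, the integrand is at most $e^{-c\|\xi\|^2}$. Hence $J\le C$, except with probability $Ce^{-cs}$. The case $t<s^{-1/2}$ follows by monotonicity. The conclusion depends on $A$ alone, so (i) is proved.
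\end{proof}

Define the regret in the limit experiment, with ties resolved unfavorably, by
\[
\Delta=\max\{\eta_1-\eta_k:\ |1-a_k|\le|1-a_1|\}\in[0,1].
\]

\begin{lem}
\label{lem:upper}
If $q\ge2$, then $\E\Delta\le C\lambda/\sqrt q$. If $q=1$, then $\E\Delta\le C\min\{\sqrt\lambda,\lambda\sqrt s\}$.
\end{lem}

\begin{proof}
If $|1-a_k|\le|1-a_1|$, then $\eta_1-\eta_k\le|a_1-\eta_1|+|a_k-\eta_k|$. The labels are independent of $A$, and $\sum_i\beta_i=1$. Therefore
\begin{equation}
\label{eq:var}
\Delta\le\sqrt2\,\|a-\eta\|,\qquad \E\big[\|a-\eta\|^2\mid A\big]=\frac{1-\|\eta\|^2}{D^2}\le\frac{2\lambda}{D^2}.
\end{equation}
With \eqref{eq:HW} this gives $\E\Delta\le2e^{-cq}+\sqrt{8\lambda/q}$, which proves the lemma for $\lambda\ge1/4$.

Let $\lambda<1/4$, and let $N$ be the number of labels other than $1$. The event $\Delta>0$ forces both $N\ge1$ and $\Delta\ge1/2$. By \eqref{eq:var} and Markov's inequality,
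\begin{equation}
\label{eq:cheb}
\E\Delta\le\PP(\Delta>0)\le\lambda\,\E\min\{s,16D^{-2}\}.
\end{equation}

\emph{Case $q\ge3$.} We have
\[
\E\min\{s,D^{-2}\}\le\frac2q+\int_{2/q}^s\PP(D^2\le1/z)\,dz .
\]
By \eqref{eq:HW} the integrand is at most $2e^{-cq}$. If $q>p$, then $s<2q$, and the integral is at most $4qe^{-cq}$. If $q\le p$, Lemma~\ref{lem:ball}(i) with $j=3$ and $T=[s]$ also bounds the integrand by $Cz^{-3/2}$ for $z\le s$. A weighted geometric mean of the two bounds is $Ce^{-cq/6}z^{-5/4}$, whose integral is at most $Cq^{1/4}e^{-cq/6}$. In both cases $\E\Delta\le C\lambda/q$.

\emph{Case $q\in\{1,2\}$.} If $s\le3$, then \eqref{eq:cheb} suffices. Otherwise $q\le p$. Use the representation \eqref{eq:signs}, and put
\[
Z'=Z-Z_1,\qquad z_*=\max\{\|Z'\|,\|Z_2\|,\ldots,\|Z_K\|\}.
\]
If $\|Z_1\|>3z_*$, then $\|Z\|>2z_*$. This gives $|1-a_1|<1/2$ and $|a_k|<1/2$ for $k\ge2$, so $\Delta=0$. Given $A$ and the label vector $y$, the $Z_k$ are independent and symmetric. L\'evy's inequality, applied given $Z_1$ as well, yields
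\[
\PP(\Delta>0\mid y)\le3\,\PP(\|Z_1\|\le3\|Z'\|\mid y).
\]

Suppose $1\le N\le s/2$. Apply Lemma~\ref{lem:ball}(i) with $j=q$ and $T=\{i:y_i=1\}$. By exchangeability $\E\Pi_{ii}=q/s$, so $\E[\|Z'\|^2\mid y]=qN/s$. Hence
\[
\PP(\Delta>0\mid y)\le C\,\E\big[(\|Z'\|+s^{-1/2})^q\mid y\big]+Ce^{-cs}\le C(N/s)^{q/2}.
\]
The final bound holds trivially when $N=0$ or $N>s/2$. Now use $\E N=s\lambda$. For $q=2$ we obtain $C\lambda$. For $q=1$, Jensen's inequality gives $C\sqrt\lambda$, and $\sqrt N\le N$ gives $C\lambda\sqrt s$.
\end{proof}

Part (ii) of the next lemma is a lower bound on the noise sensitivity of a random weighted majority vote. Peres \cite{Peres} proved that $C\sqrt\lambda$ is an upper bound for every weighted majority, and we borrow his random partition into blocks.

\begin{lem}
\label{lem:lower}
Let $K=2$ and $\eta=(1-\lambda,\lambda)$.
\begin{itemize}
\item[(i)] If $\lambda=\frac12-\frac1{24\sqrt q}$, then $\PP(a_2>1/2)\ge1/96$.
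\item[(ii)] If $q=1$, $s\ge2$ and $\lambda=1/M$ for an integer $M\ge2$, then $\PP(a_2>1/2)\ge c\min\{\sqrt\lambda,\lambda\sqrt s\}$.
\end{itemize}
\end{lem}

\begin{proof}
By H\"older's inequality, a real variable $S$ with $\E S^2=\sigma^2$ and $\E S^4\le3\sigma^4$ satisfies $\E|S|\ge\sigma/\sqrt3$.

(i) By \eqref{eq:HW}, $D^2\le2q$ with probability at least $1/2$. Condition on such an $A$, and put $S=a_2-\lambda$. It has mean zero and variance $\sigma^2=\lambda(1-\lambda)/D^2\ge3/(32q)$. A Bernoulli variable with parameter in $[1/4,1/2]$ has kurtosis below $3$, so $\E S^4\le3\sigma^4$. The positive part of $S$ thus has mean at least $\sigma/(2\sqrt3)$. The Paley--Zygmund inequality gives $\PP(S\ge\sigma/(4\sqrt3))\ge1/48$. Finally, $\sigma/(4\sqrt3)>1/(24\sqrt q)$.

(ii) Let the unit vector $w$ span $\ker A$. Almost surely no signed sum of its entries vanishes, because $D>0$ almost surely. By \eqref{eq:signs}, $a_2>1/2$ means that $\sum_i\varepsilon_iw_i$ changes sign when the terms of class $2$ are negated.

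Assign each index independently and uniformly to one of $M$ blocks, and let class $2$ be a uniformly chosen block. This gives the labels their correct law. Let $z_b$ be the sum of $\varepsilon_iw_i$ over block $b$. Given $w$, the blocks and all $|z_b|$, we may write $z_b=\xi_b|z_b|$ with independent fair signs $\xi_b$. Put $f(\xi)=\mathrm{sign}\sum_b\xi_b|z_b|$, and let $I_b$ be the conditional probability that negating $\xi_b$ changes $f$. Then
\[
\PP(a_2>1/2)=\E\|I\|_1/M .
\]
Since $f$ is monotone, $I_b=\E_\xi[f(\xi)\xi_b]$. Bessel's inequality gives $\|I\|_2\le1$, so $\|I\|_{4/3}\le\|I\|_1^{1/2}\|I\|_2^{1/2}\le\|I\|_1^{1/2}$. Therefore
\[
\frac1{\sqrt3}\le\E\Big|\sum_i\varepsilon_iw_i\Big|=\E\sum_b|z_b|I_b\le\E\big[\|z\|_4\|I\|_1^{1/2}\big]\le(\E\|z\|_4^4)^{1/4}(\E\|I\|_1)^{1/2}.
\]
Two indices share a block with probability $1/M$. By Lemma~\ref{lem:ball}(ii),
\[
\E\|z\|_4^4\le\E\sum_iw_i^4+\frac3M\le\frac Cs+\frac3M .
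\]
Thus $\E\|I\|_1\ge c\min\{\sqrt M,\sqrt s\}$, which proves (ii).
\end{proof}

Now we prove Theorem~\ref{thm:sharp}.

\begin{proof}
(a) By Lemma~\ref{lem:limit}, with probability tending to one the magnitude rule returns a class $k$ with $|1-a_k|\le|1-a_1|$. So for almost every $x$, the upper limit of the conditional excess error is at most $\E\Delta$, where $q=s-p\ge s-d+1$. Lemma~\ref{lem:upper} bounds this by $C\psi_{s,d}(\lambda(x))$. When $s=d$ and $q\ge2$, this step uses $\lambda\le\psi_{d,d}(\lambda)$. The function $\psi_{s,d}$ is concave, so Fatou's lemma and Jensen's inequality finish the proof.

(b) By Lemma~\ref{lem:limit}, the lower limit of the probability of returning class $2$ at $x$ is at least $\PP(a_2>1/2)$. Let $W_1$ be an isometry from $\R^d$ into $\R^m$. In both examples below, $p=d-1$.

For $s=d$, take $W_2=W_1$, $U$ standard Gaussian, and priors $(1-\lambda,\lambda)$ with $\lambda=1/\lceil1/\ell\rceil\in[\ell/2,\ell]$. Then $L^*=\lambda$, and returning class $2$ costs $1-2\lambda\ge1/2$ in \eqref{eq:excess}. Lemma~\ref{lem:lower}(ii) gives the claim.

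For $s>d$, put $q=s-d+1$ and $\lambda=\frac12-\frac1{24\sqrt q}$. For $i=0,\ldots,4$, let $\mathcal S_i\subset\R^d$ be the set where the polar angle of the first two coordinates lies in $[i\pi/5,(i+1)\pi/5)$ modulo $\pi$. Let $U$ be a standard Gaussian conditioned on $\mathcal S_0$, $\mathcal S_1$ or $\mathcal S_2$, with respective probabilities $4\ell\lambda$, $1-4\ell$ and $4\ell(1-\lambda)$. Take equal priors and $W_2=W_1O$, where $O$ rotates the first two coordinates by $2\pi/5$.

The classes overlap only on $W_1\mathcal S_2$. This set has probability $2\ell$, and $\eta=(1-\lambda,\lambda)$ on it. So $L^*=2\ell\lambda\le\ell$. By Lemma~\ref{lem:lower}(i) and Fatou's lemma, the lower limit of the excess error is at least $2\ell(1-2\lambda)/96\ge c\,\ell/\sqrt{s-d}$.
\end{proof}

\subsection*{Theorem~\ref{thm:bayes} Proof}

\begin{proof}
Fix $x$, $V$ and $p$ as in Lemma~\ref{lem:local}, and write $s=s_n$. The screened sample may now contain points outside $V$. For each screened point put $\kappa_i=x_i^Tx\in[\cos R,1]$. For those in $V$, write $x_i=\kappa_i(x+\tau u_i)$ with $\|u_i\|\le1$. Lemma~\ref{lem:local}(ii) and Chebyshev's inequality, applied given $\nu$, show that
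\[
\Sigma=\frac1s\sum_{x_i\in V}\kappa_i^2\begin{bmatrix}1\\u_i\end{bmatrix}\begin{bmatrix}1\\u_i\end{bmatrix}^T\longrightarrow\diag\Big(1,\frac1{p+2},\ldots,\frac1{p+2}\Big)
\]
in probability. So with probability tending to one, the screened points in $V$ represent $x$ exactly, by a coefficient vector of squared norm $(\Sigma^{-1})_{11}/s=(1+o_P(1))/s$.

On that event $\hat\beta$ is the shortest exact representation by all screened points. Hence $\|\hat\beta\|^2\le(1+o_P(1))/s$ and $\kappa^T\hat\beta=x^Tx=1$. It follows that
\[
\|\hat\beta-\kappa/s\|^2=\|\hat\beta\|^2-\frac2s+\frac{\|\kappa\|^2}{s^2}\le\|\hat\beta\|^2-\frac1s=o_P(1/s),
\]
and so $\|\hat\beta-\kappa/s\|_1\to0$ in probability. With Lemma~\ref{lem:local}(i),
\[
v_k=\frac1s\sum_{y_i=k}\kappa_ix_i+o_P(1)=\eta_k(x)\,x+o_P(1).
\]
Thus $\|x-v_k\|\to1-\eta_k(x)$, and the magnitude rule returns an optimal class with probability tending to one. Dominated convergence in \eqref{eq:excess} completes the proof.
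\end{proof}

\subsection*{Theorem~\ref{thm:angle} Proof}

\begin{proof}
Here $X$ and $Y$ are independent, so $\eta$ is the vector of priors and $L^*=\ell$. Consider the limit experiment with $p=1$ and $s=m$. By Lemma~\ref{lem:limit}, the lower limit in $n$ of $\PP(g_n^{scr}(X)\ne1)$ is at least the probability that all $a_k>0$ and $\min_{k\ge2}|t_k|/a_k<|t_1|/a_1$.

Let $m\to\infty$. The $u_i$ are uniform on $[-1,1]$, and $(\Pi\one)_i=1-bu_i$ with $b=\sum u_i/\sum u_i^2=O_P(m^{-1/2})$. Hence $D^2/m\to1$ and $a_k\to\eta_k$ in probability, and
\[
D^2t_k=\sum_{y_i=k}u_i-(\eta_k+o_P(1))\sum_iu_i .
\]
By the central limit theorem, the variables $\sqrt{3m}\,t_k/a_k$ converge jointly in law to
\[
G_k=\frac{\zeta_k}{\sqrt{\eta_k}}-\bar\zeta,\qquad \bar\zeta=\sum_l\sqrt{\eta_l}\,\zeta_l,
\]
where the $\zeta_k$ are independent standard Gaussians. Put $\gamma_K=\PP(\min_{k\ge2}|G_k|<|G_1|)$. By the portmanteau theorem and \eqref{eq:excess}, the iterated lower limit of the error is at least
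\[
\ell+\gamma_K\Big(1-\ell-\frac{\ell}{K-1}\Big).
\]
The support of $G$ is the hyperplane $\sum_k\eta_kG_k=0$. For $K\ge3$ it contains a point with $G_2=0$ and $G_1\ne0$, so $\gamma_K>0$.

Now let $K\to\infty$. The variable $G_1$ is centered Gaussian with fixed variance $\ell/(1-\ell)$, and $\bar\zeta$ is standard Gaussian. Each of the $K-1$ independent variables $\zeta_k/\sqrt{\eta_k}$, $k\ge2$, falls in a given bounded interval of positive length with probability of order $K^{-1/2}$. So with probability tending to one, they hit every interval in any fixed finite family. Since $\bar\zeta$ is tight, $\min_{k\ge2}|G_k|\to0$ in probability. Thus $\gamma_K\to1$.
\end{proof}

\subsection*{Theorem~\ref{thm:finite} Proof}

Consider $n+1$ labeled unit vectors with $x_j\in V_{y_j}$. Let $\mathcal N(j)$ be the set of $s$ indices screened for $x_j$ from the other $n$. Call $j$ \emph{bad} if
\[
x_j\notin\spn\{x_i:\ i\in\mathcal N(j),\ y_i=y_j\}.
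\]
The next lemma adapts Stone's cone argument \cite{Stone}. That argument allows $s$ points per cone, and linear independence lowers the number to $d$.

\begin{lem}
\label{lem:cone}
For each index $z$ and class $k$, at most $d\,5^d$ bad indices $j$ of class $k$ have $z\in\mathcal N(j)$.
\end{lem}

\begin{proof}
Let $\mathcal J$ be the set of such indices, and assume it is nonempty. Choose a unit vector $e\in V_k$ such that the projection of $x_z$ on $V_k$ is a multiple of $e$. For $j\in\mathcal J$, choose the sign of $x_j$ so that $\phi_j=\theta(x_j,e)\le\pi/2$. Then $|x_z^Tx_j|\le\cos\phi_j$.

At most one $j\in\mathcal J$ has $x_j=e$. Indeed, if $x_z=\pm e$, then $y_z=k$ by independence of the subspaces, and no such $j$ is bad. Otherwise two such indices would be screened for each other ahead of $z$, and neither would be bad.

For the remaining $j$, write $x_j=\cos\phi_j\,e+\sin\phi_j\,\omega_j$ with $\omega_j$ a unit vector in $V_k\cap e^\perp$. A $1/2$-net partitions the unit sphere of that space into at most $5^{d-1}$ cells of diameter at most $1$. Suppose that $i\ne j$, that $\omega_i$ and $\omega_j$ share a cell, and that $0<\phi_i\le\phi_j$. Then $\omega_i^T\omega_j\ge1/2$, and
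\[
x_i^Tx_j\ge\cos\phi_i\cos\phi_j+\tfrac12\sin\phi_i\sin\phi_j>\cos\phi_j\ge|x_z^Tx_j| .
\]
The strict inequality is clear for $\phi_j=\pi/2$, and otherwise it follows from $\tan\phi_j>2\tan(\phi_i/2)$. Since $z\in\mathcal N(j)$, we get $i\in\mathcal N(j)$.

Order the indices in a cell by $\phi_j$. Each is bad, so its vector lies outside the span of the earlier ones. A cell therefore holds at most $d$ indices, and $|\mathcal J|\le1+d\,5^{d-1}\le d\,5^d$.
\end{proof}

Now we prove Theorem~\ref{thm:finite}.

\begin{proof}
(a) Pool the testing pair with the training pairs, and break ties by keys. If the testing index is not bad, then $x=\sum_kv_k$ with $v_k\in V_k$. Independence forces $v_y=x$ and $v_k=0$ for $k\ne y$, so both rules are correct.

Let $N_{bad}$ be the number of bad indices. Count the pairs $(j,z)$ with $j$ bad and $z\in\mathcal N(j)$. Lemma~\ref{lem:cone} gives $sN_{bad}\le(n+1)Kd\,5^d$. By exchangeability,
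\[
L(g_{n,s})\le\frac{\E N_{bad}}{n+1}\le\frac{Kd\,5^d}{s}.
\]
When $s=n$, the bad vectors of each class are linearly independent, so $N_{bad}\le Kd$.

(b) We surround heavy points of class $1$ by many light points of the other classes. Put $H=\lfloor n/(4s)\rfloor\ge n/(8s)$ and $h_a=(\cos\frac{\pi a}H,\sin\frac{\pi a}H)$ for $a\in[H]$. Let $\omega_1,\ldots,\omega_B$ be a maximal family of unit vectors in $\R^{d-2}$ with pairwise inner products at most $1/4$. The caps $\{\omega:\omega^T\omega_b>1/4\}$ cover the sphere, and each has normalized measure at most $e^{-(d-2)/32}$ \cite[Lemma 2.2]{Ball}. So $B\ge e^{(d-2)/32}$.

Choose isometries $P_1,\ldots,P_K:\R^2\to\R^m$ and $Q_2,\ldots,Q_K:\R^{d-2}\to\R^m$ with mutually orthogonal ranges. For small $\delta>0$ and $(h,\omega)\in\R^2\times\R^{d-2}$, define
\[
W_1(h,\omega)=P_1h,\qquad W_k(h,\omega)=\cos\tfrac\delta2\,P_1h+\sin\tfrac\delta2\,P_kh+Q_k\omega\quad(k\ge2).
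\]
The ranges of these maps are independent.

For the moment, let $U$ be uniform on the $HB$ points $(\cos\delta\,h_a,\sin\delta\,\omega_b)$. After normalization, class $1$ occupies the $H$ \emph{hubs} $P_1h_a$. The other classes occupy \emph{satellites} indexed by $(k,a,b)$. As $\delta\to0$, the absolute inner product of the satellite $(k,a,b)$ with
\begin{itemize}
\item the hub $a$ is $\cos\delta\cos\frac\delta2=1-\frac58\delta^2+O(\delta^4)$;
\item a satellite $(k,a,b')$ with $b'\ne b$ is at most $1-\frac34\delta^2+O(\delta^4)$;
\item a satellite $(k',a,b')$ with $k'\ne k$ is $\cos^2\delta\cos^2\frac\delta2$;
\item any hub or satellite with $a'\ne a$ is at most $\cos(\pi/H)+o(1)$.
\end{itemize}
Fix $\delta$ so small that the first value strictly exceeds the others. Now add to $U$ an independent uniform vector in a small ball, so that $U$ has a density. Each hub and satellite becomes a small cluster, and the strict inequalities between different clusters persist.

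Give classes $2,\ldots,K$ equal priors with total $\rho=\min\{1/2,(K-1)HB/n\}$. Each satellite cluster has probability at most $1/n$, and each hub cluster has probability at least $1/(2H)\ge2s/n$.

With probability $\rho$, the testing point lies in a satellite cluster. With probability at least $(1-1/n)^n\ge1/4$, that cluster contains no training point. Given this, the number of training points in the cluster of its hub is binomial with mean at least $2s$, so it is at least $s$ with probability at least $1/2$. Then all screened points have class $1$, and both rules err. Therefore
\[
L(g_{n,s})\ge\frac\rho8\ge\frac1{128}\min\Big\{1,\frac{KB}s\Big\}.\qedhere
\]
\end{proof}

\end{document}
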